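# Lossless In-Order Updates by Multiple Sources: The Limits of Scheduling in the M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Poisson sources share a stable exponential server. Kaul and Yates found their average ages of information under first-come-first-served service. We determine how much a scheduler can improve on these ages if it discards nothing, keeps each source's updates in order, and does not know the service requirements of individual updates. For any number of sources and any rates, it cannot reduce the rate-weighted sum of ages by more than an explicit factor $\kappa\approx1.574$. This constant is best possible. For many sources of comparable rates, we also find the minimum of this sum to first order, uniformly in the load, and show that a causal non-preemptive index rule attains it.

## I. Introduction

Sensors, vehicles and replicated databases report their state over shared links. The age of information (AoI) measures how current these reports are [1]. It is the time elapsed since the generation of the newest update that the monitor holds.

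Kaul and Yates [2] computed the average age of each of $N$ Poisson sources in a first-come-first-served (FCFS) M/M/1 queue with load $\rho<1$. That queue gives every source two guarantees: none of its updates is lost, and they are delivered in order. Applications that send differences or log entries need both. Without these guarantees the age can be improved by an unbounded factor, since preemption with discarding keeps it bounded as $\rho\to1$ [3]. Here we keep both guarantees and let the server choose which source to serve next, without knowing individual service requirements.

This choice cannot reduce the mean delay. It can reduce the age, because an update that closely follows its predecessor costs little to hold back. The gain is governed by the mean backlog per source,
$$q=\frac{\rho}{N(1-\rho)}.$$
With many sources of equal rate, the FCFS age is asymptotically $1+q$ times a source's mean interarrival time. We show that the best scheduler replaces $1+q$ by
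$$\phi(q)=1+q-\sqrt{\frac{\pi q}{2}}\;e^{1/(2q)}\operatorname{erfc}\!\Big(\frac1{\sqrt{2q}}\Big).\tag{1}$$
The largest gain in this limit is
$$\kappa=\max_{q>0}\frac{1+q}{\phi(q)}\approx1.574.\tag{2}$$
The main result, Theorem 3, is that $\kappa$ bounds the gain in the rate-weighted sum of ages for every finite $N$ and all rates. In particular, no such scheduler improves the ages of all sources by more than a factor $\kappa$.

### A. Prior Work

The multi-source FCFS M/M/1 age was obtained in [2] and, independently, by Moltafet, Leinonen and Codreanu [4]. Inoue and Takine extended it to general service times [5]. Inoue and Mandjes treated a renewal source with Poisson background traffic [6]. These works evaluate FCFS and do not compare it with an optimal scheduler. Optimality results for last-generated-first-served policies [7], [8] give up in-order delivery.

The closest work schedules one first-in-first-out queue per source. He, Yuan and Ephremides [9] considered a given finite set of packets. Joo and Eryilmaz [10], using a different definition of age, proposed a scheduler that uses interarrival times and bounded its performance in heavy traffic. Kadota and Modiano [11] gave randomized and Max-Weight policies in discrete time, with a lower bound valid for all queueing disciplines. That bound depends only on throughputs, so it does not reflect the backlog that a lossless system must carry. To our knowledge, neither the optimal value (1) nor the sharp comparison (2) has appeared before.

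Our tools are classical. The lower bound combines work conservation [12], the reversibility of the M/M/1 queue [13], and a Lagrangian relaxation in the manner of Whittle [14]. The index rule is the ratio rule of Horn [15] and Sidney [16] for sequencing chains of jobs, applied to the updates now waiting. The key step is to let the Lagrange multiplier depend on the current backlog. Time reversal makes this possible for every finite $N$.

### B. System Model

Time runs over the real line and is measured in mean service times. Source $i$ generates updates as a Poisson process of rate $\rho_i>0$. The sources are independent, and $\rho=\sum_i\rho_i<1$. We write $\epsilon=1-\rho$. Service opportunities form an independent Poisson process of rate 1.

An *in-order policy* delivers at most one update at each opportunity, and that update must be the oldest undelivered one of its source. Nothing is discarded, and backlogs are finite. By memorylessness, this covers preemptive and non-preemptive schedulers that do not know individual service requirements. A policy may idle or randomize. For the lower bounds, it may even know all future arrivals and opportunities.

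Let $A(s,t]$ and $D(s,t]$ count the arrivals and opportunities in $(s,t]$, and put
$$Q(t)=\sup_{s\le t}\big(A(s,t]-D(s,t]\big).\tag{3}$$
This is the stationary M/M/1 queue length, with $P(Q(t)=n)=\epsilon\rho^n$ and mean $Nq$. If $k_i(t)$ is the number of undelivered updates of source $i$, then every policy has $\sum_i k_i(t)\ge Q(t)$.

Let $\Delta_i(t)$ be the age of source $i$. Its average under policy $\pi$ is $\Delta_i^\pi=\limsup_{T\to\infty}T^{-1}\int_0^TE[\Delta_i(t)]\,dt$. For weights normalized by $\min_i c_i=1$, define
$$J_c^\pi=\sum_{i=1}^N c_i\rho_i\Delta_i^\pi .\tag{4}$$
Every positively weighted sum of ages has this form, up to scale. When all $c_i=1$ we write $J^\pi$. This is the rate-weighted sum of ages, and for equal rates it is proportional to the sum age considered in [2].

## II. Random Walks for AoI

Fix a time $t$. Let $Y_i$ be $\rho_i$ times the time since the latest arrival of source $i$. Let $X_{i,j}$ be $\rho_i$ times the gap between its $j$th most recent update and the one before. These variables are independent unit exponentials. Put $S_i(k)=X_{i,1}+\dots+X_{i,k}$, with $S_i(0)=0$.

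Under an in-order policy, the undelivered updates of source $i$ are its $k_i(t)$ most recent ones. Therefore
$$\rho_i\Delta_i(t)=Y_i+S_i(k_i(t)).\tag{5}$$
A scheduler thus divides a backlog of at least $Q(t)$ among $N$ random walks. To price the backlog, define for $0\le\theta<1$
$$V_i(\theta,t)=\max_{k\ge0}\,\big[\theta k-c_iS_i(k)\big],\tag{6}$$
and let $K_i(\theta,t)$ be the smallest maximizer. Write $V=\sum_iV_i$ and $K=\sum_iK_i$. Also put
$$w(\theta)=\frac{\theta^2}{2(1-\theta)},\qquad\text{so that}\qquad w'(\theta)=\frac{(1-\theta)^{-2}-1}{2}.$$

**Lemma 1.** *For fixed $t$ and $0\le\theta<1$,*
$$E[V_i]=c_iw(\theta/c_i),\qquad E[K_i]=w'(\theta/c_i),\qquad P(K_i=k)\le e^{-k(1-\theta)^2/2}.$$

*Proof.* The variable $V_i/c_i$ is distributed as the stationary waiting time of an M/D/1 queue with arrival rate 1 and service time $\theta/c_i$. The Pollaczek–Khinchine formula [17] gives its mean as $w(\theta/c_i)$.

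The function $V_i$ is convex in $\theta$, with left derivative $K_i$. Monotone convergence gives the second formula, which is trivial at $\theta=0$.

Finally, $K_i=k\ge1$ implies $S_i(k)<\theta k$. By Chernoff's bound this has probability at most $(\theta e^{1-\theta})^k\le e^{-k(1-\theta)^2/2}$. ∎

We want to choose $\theta$ as a function of $Q(t)$. Lemma 1 does not allow this directly, because a long queue is correlated with short recent gaps. The next lemma removes the dependence at the cost of a factor $\rho$.

**Lemma 2.** *Fix $t$. On an extension of the probability space there are random walks $\tilde S_1,\dots,\tilde S_N$ with unit exponential steps, independent of each other and of $Q(t)$, such that $S_i(k)\ge\rho\tilde S_i(k)$ for all $i$ and $k$.*

*Proof.* Run $Q$ backward from $t$. By reversibility, the result is an M/M/1 queue-length process started at $Q(t)$. Its downward steps are the original arrivals, and they occur at rate 1 while the process is positive. Their source labels are i.i.d. with probabilities $\rho_i/\rho$, independently of the path of $Q$.

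While the reversed process is zero, add dummy points at rate 1 and label them in the same way. Let $P_i$ consist of all real and dummy points with label $i$. In the filtration of the reversed process and its labelled points, $P_i$ has constant intensity $\rho_i/\rho$. Hence the $P_i$ are independent Poisson processes in this filtration.

Let $\tau_i$ be the first real point with label $i$, which is a finite stopping time. The processes $P_i$, each viewed after its own $\tau_i$, are again Poisson and are independent of each other and of $Q(t)$. Indeed, for $f_i\ge0$ with bounded support in $(0,\infty)$, the integrands $f_i(s-\tau_i)$ are predictable, and the exponential martingale gives
$$E\Big[e^{-\sum_i\int f_i(s-\tau_i)\,dP_i(s)}\,\Big|\,Q(t)\Big]=\exp\Big(-\sum_i\frac{\rho_i}{\rho}\int_0^\infty\big(1-e^{-f_i(s)}\big)ds\Big).$$

Let $\tilde S_i(k)$ be $\rho_i/\rho$ times the distance from $\tau_i$ to the $k$th subsequent point of $P_i$. The $k$th subsequent real point lies at distance $S_i(k)/\rho_i$, and it cannot come earlier. ∎

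## III. Analysis of the Minimum Age

We begin with the lower bound. For integers $n\ge0$ and real $x\ge0$, define
$$F(n)=\max_{0\le\theta<1}\Big[\theta n-\sum_{i=1}^Nc_iw(\theta/c_i)\Big],\qquad \psi(x)=1+x-\sqrt{1+2x}.$$
Let $\tilde V_i(\theta)$ be given by (6) with $\tilde S_i$ in place of $S_i$. For every policy, every sample path and every $\theta\in[0,1)$, Lemma 2 gives
$$\sum_ic_iS_i(k_i)\ \ge\ \rho\sum_ic_i\tilde S_i(k_i)\ \ge\ \rho\Big[\theta Q(t)-\sum_i\tilde V_i(\theta)\Big].$$
Condition on $Q(t)=n$ and take the $\theta$ that attains $F(n)$. By Lemmas 1 and 2, the right side has conditional mean $\rho F(n)$. By (5), the expected weighted age at every time $t$ is therefore at least $\sum_ic_i+\rho E[F(Q)]$.

When all weights equal 1, the maximizer is $\theta=1-(1+2n/N)^{-1/2}$, and $F(n)=N\psi(n/N)$. The geometric variable $Q$ can be represented as a Poisson variable with random mean $NqZ$, where $Z$ is a unit exponential. Moreover,
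$$E\big[\sqrt{1+2qZ}-1\big]=\int_0^\infty e^{-(y^2+2y)/(2q)}\,dy=1+q-\phi(q),$$
so $\phi(q)=1+E[\psi(qZ)]$. Since $0\le\psi''\le1$, conditioning on $Z$ gives
$$1+\psi(q)\ \le\ \phi(q)\ \le\ 1+E[\psi(Q/N)]\ \le\ \phi(q)+\frac q{2N}.\tag{7}$$
We have proved the following.

**Theorem 1.** *For all $N$, all rates with $\rho<1$ and all weights, every in-order policy satisfies*
$$J_c^\pi\ \ge\ \sum_ic_i+\rho\,E[F(Q)].\tag{8}$$
*In particular,*
$$J^\pi/N\ \ge\ \epsilon+\rho\,\phi(q).\tag{9}$$

Next we describe a policy that matches this bound when there are many sources. Suppose the server is free and source $i$ has $b_i\ge1$ waiting updates, with timestamps $t_{i,1}<\dots<t_{i,b_i}$. Let $u_i$ be the timestamp of its last delivered update. Its index is
$$I_i=c_i\rho_i\max_{1\le j\le b_i}\frac{t_{i,j}-u_i}{j}=c_i\max_{0\le k<b_i}\frac{S_i(b_i)-S_i(k)}{b_i-k}.\tag{10}$$
This is the largest reduction in weighted age per delivery that the source can offer.

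The *index rule* selects the oldest update of a source with the largest index, breaking ties uniformly, and serves it to completion. It never idles while an update waits. We run it within each busy period of $Q$, which gives a stationary system with total backlog $Q(t)$. For equal rates and weights, it uses only timestamps.

The rule never computes a price $\theta$. Even so, it holds back the updates that (6) prescribes whenever the backlog allows.

**Lemma 3.** *Fix $\theta\in[0,1)$ and $L>0$. Suppose that $Q(s)>K(\theta,s)$ for all $s\in[-L,0]$, and that the $K_i(\theta,0)$ most recent updates of each source $i$ arrived after $-L$. Then, under the index rule, $k_i(0)\ge K_i(\theta,0)$ for all $i$.*

*Proof.* An arrival of source $i$ with normalized gap $X$ replaces $S_i(k)$ by $X+S_i(k-1)$ for $k\ge1$. So it either increases $K_i$ by one or sets it to zero. Nothing else changes $K_i$.

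Let $m=K_i(\theta,0)\ge1$. Then $K_i$ was zero just before the last $m$ arrivals of source $i$. Each of these arrivals increased both $K_i$ and the number $b_i$ of waiting updates by one. During this period, the inequality $b_i\ge K_i$ can first fail only if source $i$ is selected at a time $s$ when $b_i=K_i$.

At such a time $I_i<\theta$, because $K_i$ is the smallest maximizer in (6). But $\sum_jb_j=Q(s)>K(\theta,s)$, so some source $j$ has $b_j>K_j$. Taking $k=K_j$ in (10) gives $I_j\ge\theta$. Hence source $i$ is not selected, and $k_i(0)\ge b_i(0)\ge m$. ∎

With many sources, each $K_i$ returns to zero on a time scale of order $N$. Over that time the total backlog rises by only about $\sqrt N$. The rule can therefore track the price that suits the current backlog.

**Theorem 2.** *Fix $C\ge1$. Suppose that $N\ge2$ and $\rho_i\ge\rho/(CN)$ for all $i$.*

*(a) If $q\le C$, all $c_i\le C$, and at least $N/C$ of the weights equal 1, then the index rule satisfies*
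$$J_c^{\rm idx}\ \le\ \sum_ic_i+\rho\,E[F(Q)]+O\big(\sqrt N\log^8N\big).$$
*The implied constant depends only on $C$.*

*(b) If all weights equal 1, then both $J^{\rm idx}$ and $\inf_\pi J^\pi$ equal $(1+o(1))N\phi(q)$ as $N\to\infty$, uniformly over $\rho\in(0,1)$ and the admissible rates.*

The bound (8) is at least $N$, so part (a) shows that the index rule is asymptotically optimal. For bounded $q$, it covers any fixed set of source classes with fixed proportions, relative rates and weights.

It remains to compare with FCFS. Put $\rho_{-i}=\rho-\rho_i$, and let $\mathcal E_i$ be the smallest root of $\rho_{-i}\mathcal E^2-(1+\rho)\mathcal E+1=0$. Theorem 2 of [2] states that
$$\Delta_i^{\rm FCFS}=\frac{\epsilon}{(\rho-\rho_{-i}\mathcal E_i)(1-\rho\mathcal E_i)}+\frac1\epsilon+\frac{\rho_{-i}}{\rho_i}.$$
By the quadratic equation, the first denominator equals $\rho_i\mathcal E_i$. Also $\mathcal E_i=1/(1+\gamma_i)$, where $\gamma_i>0$ solves $\gamma_i(\gamma_i+\epsilon)=\rho_i$. Hence
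$$\rho_i\Delta_i^{\rm FCFS}=1+\rho\rho_i/\epsilon+\epsilon\gamma_i .$$
For fixed $\epsilon$, the root $\gamma_i$ is concave in $\rho_i$. Let $\gamma>0$ solve $\gamma(\gamma+\epsilon)=\rho/N$. Then
$$J^{\rm FCFS}/N\ \le\ \epsilon(1+\gamma)+\rho(1+q),\tag{11}$$
with equality for equal rates. Comparing (9) with (11) leads to the main result.

**Theorem 3.** *For all $N$, all rates with $\rho<1$, and every in-order policy $\pi$,*
$$\sum_{i=1}^N\rho_i\Delta_i^{\rm FCFS}\ \le\ \kappa\sum_{i=1}^N\rho_i\Delta_i^\pi .$$
*In particular, $\Delta_i^\pi\ge\Delta_i^{\rm FCFS}/\kappa$ for at least one source.*

*No smaller constant is possible in either statement. Let $q^*$ attain the maximum in (2), and take equal rates with $\rho=Nq^*/(1+Nq^*)$. Then $\Delta_i^{\rm FCFS}/\Delta_i^{\rm idx}\to\kappa$ for every source as $N\to\infty$.*

Theorems 2 and 3 are proved in the Appendix.

## IV. Evaluation

The table gives the many-source limit of $\rho_i\Delta_i$ for equal rates, computed from (1).

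| Mean backlog per source $q$ | 0.25 | 1 | 2 | 4 | 25 | 100 |
|---|---|---|---|---|---|---|
| FCFS, $1+q$ | 1.25 | 2 | 3 | 5 | 26 | 101 |
| Optimal, $\phi(q)$ | 1.039 | 1.344 | 1.909 | 3.247 | 20.62 | 89.41 |
| Ratio | 1.203 | 1.488 | 1.572 | 1.540 | 1.261 | 1.130 |

Numerically, the ratio peaks at $q^*\approx2.31$, where scheduling removes about $36.5\%$ of every source's age. The corresponding load is $\rho\approx1-0.43/N$.

By (9) and (11), the largest possible ratio $J^{\rm FCFS}/J^\pi$ tends to 1 both as $q\to0$ and as $q\to\infty$. Thus FCFS is optimal to first order when $N\to\infty$ at fixed load, and also when $\rho\to1$ at fixed $N$. With many sources, a constant-factor gain requires $1-\rho$ to be of order $1/N$. It therefore matters when the application fixes the update rates and the server is nearly full.

## V. Conclusion

Among lossless in-order policies that do not know individual service requirements, the FCFS ages of [2] are within a sharp factor $\kappa\approx1.574$ of optimal in rate-weighted sum. For many sources of comparable rates, the optimum is asymptotically $N\phi(q)$, and an index rule attains it. We have not determined the exact optimum for a fixed $N\ge2$, or the further gain available from knowing service requirements.

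## Appendix: Proofs of Theorems 2 and 3

### Proof of Theorem 2

Work at time 0 under the index rule, and put $H=\sum_ic_iS_i(k_i)$. By stationarity and (5), $J_c^{\rm idx}=\sum_ic_i+E[H]$. For $a>1$, let $U_i(a)=\max_{k\ge0}[S_i(k)-ak]$. Since $\sum_ik_i=Q(0)$,
$$H\le\big(\max_ic_i\big)\Big(aQ(0)+\sum_iU_i(a)\Big).\tag{12}$$

**Part (a).** A unit exponential $X$ has $E[e^{(X-2)/2}]=2/e<1$, so $P(U_i(2)>x)\le e^{-x/2}$. Since $q\le C$, (12) gives $E[H^2]=O(N^2)$. In particular, we may assume that $N$ is large.

Call an event *negligible* if its probability is $O(N^{-p})$ for every $p$, with constants depending only on $C$ and $p$. By Cauchy–Schwarz, such an event contributes $o(1)$ to $E[H]$. Every union below is over polynomially many events. Set
$$\Lambda=\lceil\log^2N\rceil,\qquad d=\lceil\sqrt N\,\rceil\Lambda^3,\qquad L=N\Lambda^3 .$$

By Lemma 1, $E[K(\theta,0)]$ increases continuously from $0$ to $\infty$ on $[0,1)$. For each integer $0\le n\le N\Lambda$, define $\theta_n$ by $E[K(\theta_n,0)]=n$. At least $N/C$ weights equal 1, so $n\ge(N/C)\,w'(\theta_n)$. This gives
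$$(1-\theta_n)^{-2}\le1+2C\Lambda.\tag{13}$$

Each of the following four statements fails only on a negligible event.

1. *$Q(0)\le N\Lambda$, and $X_{i,j}\le\Lambda$ for all $i\le N$ and $j\le N\Lambda$.*

   This follows from the geometric and exponential tails, since $\epsilon\ge1/(1+CN)$.

2. *$Q(s)\ge Q(0)-d$ for all $s\in[-L,0]$.*

   By (3), $Q(0)-Q(s)\le\sup_{0\le u\le L}\big(A(-u,0]-D(-u,0]\big)$. For $0<z\le1$, this walk has exponent $\rho(e^z-1)+e^{-z}-1\le2z^2$. The exponential maximal inequality with $z=d/(4L)$ bounds the failure probability by $e^{-d^2/(8L)}\le e^{-\Lambda^3/8}$.

3. *For all $n\le N\Lambda$ and all integers $s\in[-L,0]$,*
$$\max_iK_i(\theta_n,s)\le\Lambda^2,\qquad |K(\theta_n,s)-n|\le d,\qquad \big|V(\theta_n,s)-E[V(\theta_n,s)]\big|\le d.$$

   By Lemma 1 and (13), $P(K_i=k)\le e^{-k/(6C\Lambda)}$, which gives the first claim. Also $0\le V_i\le K_i$. Truncating $K_i$ and $V_i$ at $\Lambda^2$ therefore changes their means by less than any power of $1/N$. The sources are independent and $d^2/(N\Lambda^4)\ge\Lambda^2$, so Hoeffding's inequality gives the other two claims.

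4. *Each interval $(s,s+1]$, with $s$ an integer in $[-L,-1]$, contains at most $\Lambda$ arrivals. If $\rho\ge1/2$, each source has at least $\Lambda^2$ arrivals in $(-L,0]$. If $\rho<1/2$, then $Q(0)\le4d$.*

   These are Poisson and geometric tail bounds. In the second claim, the mean number of arrivals is at least $\Lambda^3/(2C)$.

Assume that statements 1–4 hold. If $Q(0)\le4d$, statement 1 gives $H\le4Cd\Lambda$.

Otherwise $\rho\ge1/2$. Take $n=Q(0)-4d$ and $\theta=\theta_n$. Since $K(\theta,\cdot)$ rises by at most one per arrival, statements 2–4 give
$$K(\theta,s)\le n+d+\Lambda<n+3d\le Q(s)\qquad\text{for all }s\in[-L,0].$$
By statements 3 and 4, the $K_i(\theta,0)$ most recent updates of each source arrived after $-L$. Lemma 3 now gives $k_i\ge K_i(\theta,0)$ for every $i$.

These most recent updates contribute to $H$ the amount
$$\sum_ic_iS_i(K_i)=\theta K(\theta,0)-V(\theta,0)\le\theta Q(0)-\sum_ic_iw(\theta/c_i)+d\le F(Q(0))+d .$$
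There are $Q(0)-K(\theta,0)\le5d$ other undelivered updates. By statement 1, each contributes at most $C\Lambda$.

Since $F\ge0$, both cases give $H\le F(Q(0))+O(d\Lambda)$. Hence
$$E[H]\le E[F(Q)]+O\big(\sqrt N\log^8N\big).$$
Finally, $F(n)\le n$ implies $\epsilon E[F(Q)]\le1$, so we may replace $E[F(Q)]$ by $\rho E[F(Q)]$.

**Part (b).** Since $\phi(q)\le1+q$ and $\epsilon q\le1/N$, (9) gives $J^\pi\ge N\phi(q)-1$ for every policy. Recall also that $\phi\ge1$.

For the upper bound, fix $M\ge C$. When $q\le M$, part (a) and (7) give $J^{\rm idx}\le N\phi(q)+o(N)$ uniformly.

When $q>M$, use Kingman's bound $E[U_i(a)]\le1/(2(a-1))$ [17] in (12), with $a=1+1/\sqrt{2q}$. This gives $J^{\rm idx}\le N(1+q+\sqrt{2q})$. By (7), $\phi(q)\ge1+q-\sqrt{2q}$. Therefore $J^{\rm idx}/(N\phi(q))\le1+O(M^{-1/2})$ in this range. Let $N\to\infty$ and then $M\to\infty$. ∎

### Proof of Theorem 3

The ratio in (2) is continuous. By (7) and $\phi(q)\le 1+q$, it tends to 1 as $q\to0$ and as $q\to\infty$. Also
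$$\phi(2)=3-\sqrt\pi\,e^{1/4}\operatorname{erfc}(1/2)<1.91 .$$
Hence the maximum is attained, and $\kappa>3/1.91>1.57$.

If $\gamma\le0.57$, then (11), (2) and (9) give
$$J^{\rm FCFS}/N\le\kappa\epsilon+\kappa\rho\,\phi(q)\le\kappa J^\pi/N .$$
Since $\gamma<1/\sqrt N$, this settles every $N\ge4$. For $N=1$, FCFS is optimal on every sample path, by (5) and $k_1(t)\ge Q(t)$.

It remains to treat $N\in\{2,3\}$ with $\gamma>0.57$. Here $(1-\epsilon)/N>0.57(0.57+\epsilon)$. This forces $q>2.5$ when $N=2$, and $q>30$ when $N=3$. We claim that in both cases
$$J^\pi/N\ge\epsilon+\tfrac23\rho(1+q).\tag{14}$$

For $N=3$, note that $1+\psi(q)\ge\frac23(1+q)$ is equivalent to $q^2-10q+7\ge0$. Thus (14) follows from (7) and (9).

For $N=2$, condition on $Q(t)=n$. By Lemma 2 and the monotonicity of the walks,
$$S_1(k_1)+S_2(k_2)\ge\rho\min_{0\le k\le n}\big[\tilde S_1(k)+\tilde S_2(n-k)\big]=\rho\Big[\tilde S_2(n)-\max_{0\le k\le n}W_k\Big],$$
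where $W_k=\tilde S_2(n)-\tilde S_2(n-k)-\tilde S_1(k)$. This is a symmetric random walk with step variance 2, so $E[W_k^+]\le\frac12\sqrt{2k}$. The Kac–Spitzer formula [17] gives
$$E\Big[\max_{0\le k\le n}W_k\Big]=\sum_{k=1}^n\frac{E[W_k^+]}{k}\le\sum_{k=1}^n\frac1{\sqrt{2k}}\le\sqrt{1+2n}-1 .$$
The last step uses $1/\sqrt{2k}\le\sqrt{2k+1}-\sqrt{2k-1}$. By (5) and Jensen's inequality,
$$J^\pi\ge2+\rho E[\psi(Q)]\ge2+\rho\,\psi(2q).$$
Write $q=r+r^2$ with $r>0$. Then $\psi(2q)=2r^2$ and $1+q\le\frac32(1+r^2)$. Hence $J^\pi/2\ge\epsilon+\rho(1+r^2)$, which proves (14).

Now combine (11) and (14), using $\rho/\epsilon=Nq$:
$$\frac{\kappa J^\pi-J^{\rm FCFS}}{N\epsilon}\ \ge\ \Big(\frac{2\kappa}{3}-1\Big)Nq(1+q)-(1+\gamma-\kappa)\ >\ 0.04\cdot17-0.43\ >\ 0 .$$
This proves the inequality in all cases. The statement about one source follows at once.

For sharpness, take equal rates with $q=q^*$. As $N\to\infty$ we have $\epsilon\to0$, so equality in (11) gives $J^{\rm FCFS}/N\to1+q^*$. Theorem 2(b) gives $J^{\rm idx}/N\to\phi(q^*)$. By symmetry, all sources have the same average age under each of the two policies. Hence $\Delta_i^{\rm FCFS}/\Delta_i^{\rm idx}\to\kappa$ for every $i$. ∎
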